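# Popular Matchings with Critical Nodes, Ties and Weights in Simply Exponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $G$ be a graph on $n$ nodes, not necessarily bipartite. Every node ranks its neighbours, possibly with ties, and has a positive voting weight. Some nodes are *critical*, and a matching is *feasible* if it covers them. A feasible matching is *popular* if no feasible matching defeats it in a weighted vote. Deciding whether one exists is NP-hard.

We show that there are at most $16^n$ popular feasible matchings, when matchings that give every node the same rank are identified. They can be listed, in this sense, in deterministic $O^*(28^n)$ time. This solves the existence, popular edge and minimum cost problems within the same time. We obtain $2^{O(n)}$ bounds also for the Hospital-Residents problem with lower quotas, when hospitals have strict lists.

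We also show that ties cannot be replaced by partial orders: under the Exponential Time Hypothesis, the existence problem then has no $2^{o(n\log n)}$-time algorithm, even in bipartite graphs with unit weights.

## 1 Introduction

Popularity, due to Gärdenfors [G75], compares two matchings by letting the nodes vote between them. A *one-to-one instance* is a simple graph $G=(V,E)$ on $n$ nodes. Each node $v$ has a positive rational weight $\omega(v)$ and gives each neighbour $u$ a positive integer $\mathrm{rank}_v(u)$. Smaller ranks are better and equal ranks are *ties*. A list without ties is *strict*. An unmatched node has the partner $\bot$, which it ranks below all its neighbours. When $G$ is bipartite, we call it a *marriage instance* and call its two sides men and women.

Let $M(v)$ be the partner of $v$ in a matching $M$. Define

$$\mathrm{vote}_v(u,u')=\operatorname{sgn}\big(\mathrm{rank}_v(u')-\mathrm{rank}_v(u)\big),\qquad \Delta(N,M)=\sum_{v\in V}\omega(v)\,\mathrm{vote}_v(N(v),M(v)).$$

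Thus $\Delta(N,M)$ is the lead of $N$ over $M$. In applications, some nodes must not be left unmatched, such as posts at understaffed hospitals [NN17, K21].

**Definition 1 (Popular feasible matching).** Given a set $C\subseteq V$ of critical nodes, a matching is *feasible* if it covers $C$. The *margin* of a feasible matching $M$ is the maximum of $\Delta(N,M)$ over feasible $N$. A feasible matching of margin $0$ is a *popular feasible matching*.

The *popular edge problem* asks whether a given edge lies in such a matching. For marriage instances with strict lists and unit weights, Cseh and Kavitha [CK18] solved it when $C=\emptyset$. Chatterjee and Nimbhorkar [CN22] treated critical men. Both papers look for the edge in two auxiliary stable marriage instances, and an example in [CN22] shows that this approach fails in the many-to-one setting.

With ties [BIM10], with weights [HC21], or in non-bipartite graphs [FKPZ19, GMSZ21], even the existence of a popular matching is NP-hard. We therefore ask how large and how hard to describe the whole set of popular feasible matchings can be. A graph may have $2^{\Theta(n\log n)}$ matchings, and if everyone is indifferent then all perfect matchings are popular. So we count matchings only as far as the voters can tell them apart.

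**Definition 2 (Profile).** The *profile* of $M$ is the vector $(\mathrm{rank}_v(M(v)))_{v\in V}$.

Feasibility and margin depend only on the profile. With strict lists the profile determines the matching. In general, the matchings with profile $r$ are the perfect matchings of a graph $G_r$. Its nodes are those that are matched according to $r$, and its edges are the edges $uv$ with $\mathrm{rank}_u(v)=r_u$ and $\mathrm{rank}_v(u)=r_v$.

For nodes with several partners we use the voting rule of Brandl and Kavitha [BK17].

**Definition 3 (Instance with quotas).** Each node has an upper quota $q(v)\ge1$, and nodes with $q(v)\ge2$ have strict lists. A matching is a set of edges that gives each $v$ a set $M(v)$ of at most $q(v)$ partners. Its profile records their ranks.

To compare $N$ with $M$, pad the smaller of $N(v)\setminus M(v)$ and $M(v)\setminus N(v)$ with copies of $\bot$. A *correspondence* at $v$ is a bijection from the first set to the second. Each of its pairs $(u,u')$ contributes $\omega(v)\,\mathrm{vote}_v(u,u')$. Let $\Delta(N,M)$ be the largest total over all choices of correspondences.

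The instance also has rational edge utilities and a set $\mathcal D$ of allowed degree vectors, with a polynomial-time membership test. The *feasible* matchings are those of maximum utility among the matchings with degree vector in $\mathcal D$. Popularity is as in Definition 1.

With zero utilities, suitable sets $\mathcal D$ express lower quotas, hospital closures, regional caps and maximum cardinality.

### 1.1 Our contributions

The following is our main result. All algorithms are deterministic, and $O^*$ hides factors polynomial in the input length.

**Theorem 4.** *Let $G$ be a one-to-one instance on $n$ nodes, with ties, positive weights and critical nodes.*

1. *The popular feasible matchings have at most $16^n$ profiles. If all lists are strict, there are at most $9^n$ popular feasible matchings. Both bounds hold even for the union over all choices of $C$.*
2. *These profiles can be listed in $O^*(28^n)$ time, and in $O^*(10^n)$ time if $G$ is bipartite. Within the same time, one can find a popular feasible matching of minimum cost, for arbitrary rational edge costs, or report that none exists.*
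3. *The popular feasible matchings can be counted in $O^*(30^n)$ time.*

Costs in $\{-1,0,1\}$ express the popular edge problem, as well as any set of forced and forbidden edges. The next theorem covers the many-to-one setting.

**Theorem 5.** *Consider an instance with quotas on $n$ nodes, so that ties occur only at nodes of upper quota one. Let $\mu$ be the maximum size of a matching. The popular feasible matchings have $2^{O(n+\mu)}$ profiles. In $O^*(2^{O(n+\mu)})$ time, one can list them and find a popular feasible matching of minimum cost, if any exists.*

In the Hospital-Residents problem $\mu\le n$, so both bounds are $2^{O(n)}$. Appendix B adds a bound that does not depend on the quotas: a hospital with a strict list of length $\ell$ receives at most $\binom{\ell+1}{2}+1$ different sets of residents in popular feasible matchings.

Since popular matchings need not exist, we also consider matchings that lose narrowly.

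**Theorem 6.** *Let $k\ge1$ be an integer. In a one-to-one instance with critical nodes and positive integer weights, the feasible matchings of margin at most $k$ have at most $17^n(4k)^{2k}$ profiles. These can be listed in $O^*(2^{O(n+k\log k)})$ time. For $2k\le n$, there are instances with $2^{\Omega(n+k\log k)}$ such profiles.*

**Lower bound for partial orders:** Suppose that preferences are partial orders, and that a node abstains when its two partners are incomparable. Then exhaustive search is optimal, up to the constant in the exponent.

**Theorem 7.** *Consider marriage instances with partial orders and unit weights in which all men are critical. Unless the Exponential Time Hypothesis (ETH) fails, neither the existence of a popular feasible matching nor the popular edge problem can be decided in $2^{o(n\log n)}$ time.*

### 1.2 Overview of our algorithm

With respect to a matching $M$, label each edge by the weighted votes that its endpoints cast for it against their partners. The algorithm has four steps.

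1. Guess the set of matched nodes. This reduces the problem to popularity among perfect matchings.
2. Compute one popular *fractional* perfect matching $x^*$ of maximal support. Every popular matching ties with $x^*$. This forces its labels on the support of $x^*$ into one known subspace of dimension at most $3n/2$.
3. Guess the labels of at most $3n/2$ edges. Linear algebra gives all the other labels on the support, although there may be $\Theta(n^2)$ of them.
4. List the rank vectors with these labels using 2-SAT, and test each for popularity.

To bound the output of the last step, we reveal the ranks of the nodes in random order. Once the labels are known, each revealed neighbour $u$ of $v$ tells us how $v$ compares $u$ with its own partner. These comparisons locate the rank of $v$ up to a constant amount of entropy.

### 1.3 Related Results

Knuth [Kn76] asked for the maximum number of stable matchings with $t$ men and $t$ women. Karlin, Oveis Gharan and Weber [KOW18] proved the first simply exponential bound. It was improved to $O(3.55^t)$ by Palmer and Pálvölgyi [PP21], and to $2.999^t$ by Kawarabayashi, Wada and Yoneda [KWY26]. Stable matchings are popular under strict lists and unit weights, so Theorem 4 extends this line of results, with a larger base. For marriage instances with strict lists, unit weights and no critical nodes, a simply exponential bound already follows from [CK18] and [KOW18].

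The closest algorithm is that of Kavitha [K19]. It decides in simply exponential time whether a non-bipartite instance has a popular matching, assuming strict lists, unit weights and no critical nodes. With the bound of [KWY26] it takes $O^*(6.463^n)$ time, which is faster than ours for that problem. Miyazaki and Tamaki [MT26] give a simply exponential algorithm for maximum weakly stable matchings with ties. We know of no earlier simply exponential algorithm for two-sided popular matchings with arbitrary ties or weights, and of no such bound on their number in the presence of critical nodes. In contrast to Theorem 7, partial orders are tractable when only one side votes [KKMSS22].

Several of our tools come from earlier work.

- Popular fractional matchings are from [KMN11].
- In strict marriage instances, popular edges are known to be tight for the dual certificate of every popular matching (see [FKPZ19]). Our second step builds on this idea.
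- The random-order entropy argument goes back to Radhakrishnan [R97]. Its use to confine a node to a short interval is from [PP21].
- Encodings of stable matchings by 2-SAT appear in [F92].

**A comparison with [CN22]:** The reductions in [CN22] create $\Theta(|C|)$ levels for each critical node. Counting their stable matchings by the general bounds gives $2^{O(n+|C|^2)}$, and guessing the levels costs $|C|^{\Theta(|C|)}$. For $|C|=\Theta(n)$, neither improves on $2^{O(n\log n)}$. Our proof uses neither levels nor stable matchings, which is why it allows ties, weights and odd cycles.

### 1.4 Organization of the paper

Section 2 reduces our problems to popularity among perfect matchings. Section 3 solves that problem and proves Theorems 4, 5 and 6. Theorem 7 is proved in Section 4.

## 2 The Reductions

All the reductions have the following target.

**Definition 8 (Winner).** Let $H$ be a one-to-one instance with edge utilities, which are zero unless specified. A perfect matching of $H$ is *optimal* if it has maximum utility among perfect matchings. An optimal $M$ is a *winner* of $H$ if $\Delta(N,M)\le0$ for all optimal $N$.

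**Definition 9 (Edge labels).** For a vector $r$ of ranks and an edge $uv$, put

$$\sigma_v(u)=\operatorname{sgn}(r_v-\mathrm{rank}_v(u)),\qquad \lambda_{uv}(r)=\omega(u)\sigma_u(v)+\omega(v)\sigma_v(u).$$

We call $\lambda_{uv}(r)$ the *label* of $uv$.

Each edge has at most nine possible labels. If $M$ and $N$ are perfect matchings and $M$ has profile $r$, then

$$\Delta(N,M)=\sum_{e\in N}\lambda_e(r).\tag{1}$$

**Observation 10.** *Let $M$ be a popular feasible matching in a one-to-one instance $G$, and let $U$ be the set of nodes it covers. Then $M$ is a winner of $G[U]$.*

Indeed, every perfect matching of $G[U]$ is feasible, and the nodes outside $U$ abstain. Instances with quotas need more work.

### 2.1 Reduction from $G$ to $H$

Let $G$ be an instance with quotas. Fix a degree vector $d\le q$ with $s=\sum_v d(v)\le2\mu$. A *splitting* for $d$ gives each node $v$ a collection of $d(v)$ pairwise disjoint sets of neighbours, called its *slots*. It defines a one-to-one instance $H$ as follows.

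- **The nodes of $H$** are the $s$ slots. A slot of $v$ inherits the weight and the ranks of $v$.
- **The edges of $H$** come from the edges $uv$ of $G$ such that $u$ lies in a slot of $v$ and $v$ lies in a slot of $u$. Such an edge joins these two slots and keeps its utility.

Each edge of $G$ appears at most once, so $H$ is simple. Every perfect matching of $H$ maps to a matching of $G$ with degree vector $d$, and we identify the two. A matching $M$ with degree vector $d$ arises in this way exactly when, for every $v$, each slot of $v$ contains exactly one node of $M(v)$. We then say that $M$ *fits* the splitting.

### 2.2 Correctness of the reduction

**Lemma 11.** *A popular feasible matching that fits a splitting is a winner of the corresponding instance $H$.*

*Proof.* Let $M$ be such a matching. It has maximum utility among the matchings with degree vector $d$. Hence it is optimal in $H$, and every optimal $N$ in $H$ is feasible in $G$.

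Fix such an $N$ and a node $v$. A node of $M(v)\cap N(v)$ lies in only one slot of $v$, and that slot abstains. Each remaining slot pairs a node of $N(v)\setminus M(v)$ with a node of $M(v)\setminus N(v)$. These pairs form a correspondence at $v$. Therefore $\Delta_H(N,M)\le\Delta_G(N,M)\le0$. ∎

### 2.3 Surjectivity of the map

A small family of splittings reaches every matching. This is an application of colour coding [AYZ95], derandomized by repeated halving in the spirit of [SS90].

**Lemma 12.** *In $O^*(2^{O(n+s)})$ time, one can list $2^{O(n+s)}$ splittings for $d$ such that every matching with degree vector $d$ fits one of them.*

*Proof.* Assume $s\ge1$. Number the nodes $0,\dots,n-1$ and take a prime $p$ with $n\le p\le2n$. Consider the functions $h(u)=(au+b)\bmod p$, where $1\le a<p$ and $0\le b<p$. For $u\ne u'$ and any $t\ge1$, a random such function satisfies $h(u)\equiv h(u')\pmod t$ with probability at most $1/t$ [CW79].

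We create slots in rounds. At the start of a round, let $k_v$ be the number of slots that $v$ still needs, and let $k=\sum_vk_v$. If $k>0$, branch over all choices of:

- a function $h$;
- a set of at least $k/2$ pairs $(v,j)$ with $0\le j<2k_v$, containing at most $k_v$ pairs for each $v$.

For each chosen pair $(v,j)$, create a slot of $v$. It consists of the neighbours $u$ that lie in no earlier slot of $v$ and satisfy $h(u)\equiv j\pmod{2k_v}$.

A round has at most $p^24^k$ branches and at least halves $k$. So the number of splittings produced is at most $(4n^2)^{1+\log_2s}\,16^s$. This is $2^{O(n+s)}$, since $s\le n^2$.

Now fix $M$ with degree vector $d$. Suppose that each slot created so far contains exactly one partner of its owner. Then $v$ has exactly $k_v$ partners outside its slots. Under a random $h$, each of them collides modulo $2k_v$ with another of them with probability less than $1/2$. Hence some $h$ leaves at least $k/2$ of these partners, over all $v$, free of collisions. Choosing their residues preserves the supposition. Following these choices, we reach a splitting that $M$ fits. ∎

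### 2.4 Reduction for bounded margin

For a node set $S$, let $\delta(S)$ be the set of edges with exactly one endpoint in $S$.

**Lemma 13.** *In a one-to-one instance with integer weights, let $M$ be a feasible matching of margin at most $k$. One can delete at most $2k$ edges from $M$ so that the remaining matching $M'$ is a winner of $G[U']$, where $U'$ is the set of nodes covered by $M'$.*

*Proof.* Let $M$ have profile $r$ and cover $U$. Give each edge $e$ of $G[U]$ the weight $c_e=\lambda_e(r)+K$. Here $K$ is an integer so large that all maximum weight matchings of $G[U]$ are perfect. By (1), the maximum weight is at most $c(M)+k$.

By the theorem of Cunningham and Marsh [CM78], there are nonnegative integers $y_v$ for $v\in U$, and $z_S$ for odd $S\subseteq U$, with two properties. First, for every edge $uv$ of $G[U]$,

$$\mathrm{slack}(uv):=y_u+y_v+\sum_{S\ni u,v}z_S-c_{uv}\ge0.$$

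Second, $\sum_vy_v+\sum_Sz_S(|S|-1)/2$ equals the maximum weight. Subtracting $c(M)$ gives

$$\sum_{e\in M}\mathrm{slack}(e)+\sum_Sz_S\,\frac{|M\cap\delta(S)|-1}{2}\le k.$$

Delete the edges of $M$ with positive slack. For each $S$ with $z_S>0$, also delete all but one of the edges of $M\cap\delta(S)$. By integrality, at most $2k$ edges are deleted.

If $z_S>0$, then at most one edge of $M'$ leaves $S$. So $M'$ has exactly $\lfloor|S\cap U'|/2\rfloor$ edges inside $S$. Every perfect matching $N$ of $G[U']$ therefore satisfies

$$c(N)\le\sum_{v\in U'}y_v+\sum_Sz_S\lfloor|S\cap U'|/2\rfloor=c(M').$$

The labels inside $U'$ are the same for $M$ and $M'$. Hence $\Delta(N,M')\le0$ by (1). ∎

## 3 The Enumeration Algorithm

Let $H$ be a one-to-one instance with utilities on $s\ge1$ nodes. Our algorithm rests on the following two results.

**Theorem 14.** *In $O^*(2^s)$ time, one can either conclude that $H$ has no winner, or compute an edge set $E^*$ covering all nodes and a basis of a subspace $W\subseteq\mathbb R^{E^*}$ such that:*

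1. *$\dim W\le3s/2$, and $\dim W\le s$ if $H$ is bipartite;*
2. *every winner is contained in $E^*$, and its profile $r$ satisfies $(\lambda_e(r))_{e\in E^*}\in W$.*

Given $E^*$ and $W$, define

$$R_v=\{\mathrm{rank}_v(u):uv\in E^*\},\qquad X(W)=\Big\{r\in\prod_vR_v:(\lambda_e(r))_{e\in E^*}\in W\Big\}.$$

**Theorem 15.** *Let $E^*$ cover all nodes, and let $W\subseteq\mathbb R^{E^*}$ be a subspace of dimension $\rho$, given by a rational basis.*

1. *$|X(W)|\le3^\rho\exp(s)$. If all lists are strict, at most $2^\rho\exp(s)$ members of $X(W)$ are profiles of perfect matchings.*
2. *$X(W)$ can be listed without repetition in $O^*(9^\rho+|X(W)|)$ time.*

We prove Theorem 14 in Section 3.1, and Theorem 15 in Sections 3.2 and 3.3. Note that $3^{3/2}\exp(1)<14.2$, $2^{3/2}\exp(1)<7.7$ and $3\exp(1)<9$. So the two theorems give the following corollary, which is trivial for $s=0$.

**Corollary 16.** *One can compute a list of at most $14.2^s$ vectors that contains the profile of every winner of $H$. This takes $O^*(27^s)$ time, or $O^*(9^s)$ time if $H$ is bipartite. If all lists are strict, $H$ has at most $7.7^s$ winners.*

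*Proof of Theorem 4.* Apply Corollary 16 to $G[U]$ for every $U\subseteq V$, treating the nodes outside $U$ as unmatched. By Observation 10, the lists contain the profile of every popular feasible matching, for every $C$. The identity $\sum_Uc^{|U|}=(c+1)^n$ gives part 1 and the time needed to compute the lists.

For each listed $r$, look for a perfect matching $M$ of $G_r$. Discard $r$ if there is none or if $M$ is not feasible. The function $\Delta(N,M)$ is affine in the incidence vector of $N$. So the margin of $M$ is found by one maximum weight matching computation, with a large bonus for each critical node covered. Keep $r$ if the margin is zero.

The popular feasible matchings are now exactly the perfect matchings of the remaining graphs $G_r$. Computing a minimum cost perfect matching in each proves part 2. For part 3, count the perfect matchings of each $G_r$ by dynamic programming over subsets, in $O^*(2^{|U|})$ time. The total is $O^*((2\cdot14.2+1)^n)$. ∎

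*Proof of Theorem 5.* There are at most $\binom{n+2\mu}{n}\le2^{n+2\mu}$ degree vectors $d\le q$ with sum at most $2\mu$. For each of them that lies in $\mathcal D$, and each splitting from Lemma 12, apply Corollary 16 to the instance $H$. This produces $2^{O(n+\mu)}$ graphs $H_r$.

By Lemmas 11 and 12, every popular feasible matching is a maximum utility perfect matching of some $H_r$. All perfect matchings of one $H_r$ have the same profile in $G$. This proves the bound on the number of profiles.

Nodes of quota at least two have strict lists, so a profile determines their sets of partners. Hence $\Delta(N,M)$ depends on $M$ only through its profile. It follows that either all or none of the maximum utility perfect matchings of $H_r$ are popular feasible matchings of $G$. We test one of them, if any exists, in $O^*(2^{O(n+\mu)})$ time by Lemma 17 in Appendix A. In each graph that passes the test, a weighted matching computation maximizes the utility and then minimizes the cost. ∎

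*Proof of Theorem 6.* By Lemma 13, a profile of margin at most $k$ is determined by:

- disjoint node sets $U'$ and $Z$ with $|Z|\le4k$;
- the profile of a winner of $G[U']$;
- a perfect matching of $G[Z]$.

By Corollary 16, there are at most $(14.2+2)^n(4k)^{2k}$ candidates, and they can be generated in the stated time. Their margins are computed as in the proof of Theorem 4.

For the lower bound, take $K_{k,k}$ with strict lists for the men and a single tie for each woman. Add $\lfloor(n-2k)/4\rfloor$ disjoint $4$-cycles. In each cycle, the men prefer one perfect matching and the women prefer the other. Make all these nodes critical, use unit weights, and pad with isolated non-critical nodes. There are $k!\,2^{\lfloor(n-2k)/4\rfloor}$ feasible matchings, with distinct profiles. The votes in each $4$-cycle cancel, so every margin is at most $k$. ∎

### 3.1 A common subspace for the labels

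*Proof of Theorem 14.* If $H$ has no perfect matching, it has no winner. Otherwise, by Edmonds' theorem [E65], its perfect matching polytope is given by

$$x\ge0,\qquad x(\delta(v))=1\ \text{ for all nodes }v,\qquad x(\delta(S))\ge1\ \text{ for all odd sets }S.\tag{2}$$

If $H$ is bipartite, the first two families of constraints suffice. The convex hull $P$ of the optimal matchings is a face of this polytope. We identify matchings with their incidence vectors and extend $\Delta$ bilinearly:

$$\Delta(y,x)=\sum_v\omega(v)\sum_{u,u'}y_{vu}\,x_{vu'}\,\mathrm{vote}_v(u,u').$$

Then $\Delta(y,x)=-\Delta(x,y)$. Every winner belongs to the polytope

$$Q=\{x\in P:\ \Delta(y,x)\le0\text{ for all }y\in P\}.$$

**The set $E^*$.** The polytope $Q$ is defined by (2), one utility equation, and one inequality $\Delta(N,x)\le0$ for each optimal $N$. Each constraint has polynomial encoding length. The constraints (2) can be separated in polynomial time [PR82]. The last family is separated by maximizing the linear function $\Delta(\cdot,x)$ over optimal matchings, which is a weighted matching problem. By the equivalence of separation and optimization [GLS88], we can test $Q$ for emptiness and optimize over it in polynomial time.

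If $Q$ is empty, there is no winner. Otherwise, for each edge $e$, compute a point of $Q$ that maximizes $x_e$. Let $x^*\in Q$ be the average of these points, and let $E^*$ be its support. Then $E^*$ covers all nodes and contains every winner $M$. Since both $M$ and $x^*$ lie in $Q$, we have $\Delta(x^*,M)\le0$ and $\Delta(M,x^*)\le0$. Thus

$$\Delta(x^*,M)=0.\tag{3}$$

**The subspace $W$.** Let $\mathcal T$ be the family of odd sets $S$ with $x^*(\delta(S))=1$. It contains all singletons. If $H$ is bipartite, let $\mathcal T$ consist of the singletons only. Let $W$ be the span of the incidence vectors of the sets $\delta(S)\cap E^*$ for $S\in\mathcal T$. Scanning all node sets gives a basis of $W$ in $O^*(2^s)$ time.

In the bipartite case, clearly $\dim W\le s$. In general we use the standard uncrossing lemma (see [ST17, Lemma 2.2]). It states that, for a point of the perfect matching polytope, the cuts of any maximal laminar family of tight odd sets span all the tight odd cuts, as vectors on the support of that point.

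Such a laminar family contains the $s$ singletons. Every other member is the disjoint union of its maximal proper subsets in the family, and by parity there are at least three of them. So there are at most $(s-1)/2$ other members, and $\dim W\le3s/2$.

**The labels of a winner.** Let $M$ be a winner with profile $r$. Take any $z\in\mathbb R^{E^*}$ orthogonal to $W$, and extend it by zeros. For small $\varepsilon>0$, both points $x^*\pm\varepsilon z$ lie in the perfect matching polytope. This is because $z$ preserves all the defining constraints that are tight at $x^*$. The midpoint of these two points lies in the face $P$, so both lie in $P$. Using $M\in Q$ and (3), we get

$$0\ge\Delta(x^*\pm\varepsilon z,M)=\pm\varepsilon\sum_{e\in E^*}z_e\lambda_e(r).$$

Hence the label vector is orthogonal to every such $z$, and so it lies in $W$. ∎

### 3.2 Counting the rank vectors

*Proof of Theorem 15, part 1.* Assume $X(W)\ne\emptyset$, and choose $r$ uniformly from it. Its entropy is $\ln|X(W)|$.

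Fix an ordering $\pi$ of the nodes. Order the edges of $E^*$ by the position of their later endpoint, breaking ties in a fixed way. Call an edge *free* if its coordinate, as a linear function on $W$, is not a linear combination of the coordinates of the preceding edges. Exactly $\rho$ edges are free.

We reveal $r$ node by node, in the order $\pi$. At node $v$, we first reveal the signs $\sigma_v(u)$ for the edges $uv\in E^*$ with $u$ earlier than $v$, in the order of these edges. We then reveal $r_v$.

Just before $\sigma_v(u)$ is revealed, we know $\sigma_u(v)$ and the labels of all preceding edges. If $uv$ is not free, then its label is determined, and so is

$$\sigma_v(u)=\frac{\lambda_{uv}(r)-\omega(u)\sigma_u(v)}{\omega(v)}.$$

If $uv$ is free, this sign has at most three possible values.

Let $L_v(r,\pi)$ be the number of values in $R_v$ that are consistent with the signs revealed at $v$. The chain rule for entropy gives, for every $\pi$,

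$$\ln|X(W)|\le\rho\ln3+\sum_v\mathbb E_r\big[\ln L_v(r,\pi)\big].\tag{4}$$

We claim that $\mathbb E_\pi[\ln L_v(r,\pi)]\le1$ for every fixed $r$ and $v$, when $\pi$ is uniformly random. Averaging (4) over $\pi$ then proves the first bound.

Generate $\pi$ by giving the nodes independent uniform times in $(0,1)$, and condition on the time $\tau$ of $v$. For each value in $R_v$, fix an $E^*$-neighbour to which $v$ gives that rank. Call the value *tested* if this neighbour is earlier than $v$. Different values have different neighbours, so the values are tested independently, each with probability $\tau$.

If $r_v$ is tested, then one revealed sign is zero and $L_v=1$. Otherwise, no tested value is consistent, and neither is any value separated from $r_v$ by a tested value. In that case $L_v\le1+Y+Y'$. Here $Y$ and $Y'$ count the consecutive untested values of $R_v$ immediately above and immediately below $r_v$.

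The variables $Y$ and $Y'$ are independent of whether $r_v$ is tested. Each has expectation at most $\sum_{j\ge1}(1-\tau)^j=(1-\tau)/\tau$. By Jensen's inequality,

$$\mathbb E[\ln L_v\mid\tau]\le(1-\tau)\ln\frac{2-\tau}{\tau}.$$

Substituting $t=1-\tau$ and expanding the logarithm, we obtain

$$\mathbb E_\pi[\ln L_v]\le\int_0^1t\ln\frac{1+t}{1-t}\,dt=\sum_{j\ge0}\frac{2}{(2j+1)(2j+3)}=1.$$

This proves the claim.

For strict lists, choose $r$ uniformly among the members of $X(W)$ that are profiles of perfect matchings. Now $\sigma_v(u)=0$ if and only if $\sigma_u(v)=0$, since both say that $uv$ is in the matching. So the sign on a free edge has at most two possible values, and $\ln3$ becomes $\ln2$ in (4). ∎

### 3.3 Listing the rank vectors

*Proof of Theorem 15, part 2.* By Gaussian elimination, find $\rho$ edges whose coordinates uniquely determine a vector of $W$. Try all possible labels on these edges, and extend each choice to a vector $t\in W$. This gives at most $9^\rho$ distinct vectors $t$. The set $X(W)$ is the disjoint union, over these $t$, of the solution sets of

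$$\lambda_{uv}(r)=t_{uv}\quad\text{for all }uv\in E^*,\qquad r\in\prod_vR_v.\tag{5}$$

We express (5) in 2-SAT. For each $v$ and $i\in R_v$, take a Boolean variable meaning $r_v\le i$. Each such variable implies the next one for the same $v$, and the last one is true. The assignments satisfying these conditions correspond bijectively to the vectors $r$. The statement $r_v\ge i$ is then either a negated variable or always true.

The label of $uv$ is a nondecreasing function of both $r_u$ and $r_v$. For each pair $(i,j)\in R_u\times R_v$, add a clause as follows.

- If $(r_u,r_v)=(i,j)$ gives a label above $t_{uv}$, forbid "$r_u\ge i$ and $r_v\ge j$".
- If it gives a label below $t_{uv}$, forbid "$r_u\le i$ and $r_v\le j$".

By monotonicity, these clauses exclude exactly the vectors that violate (5).

The solutions of a 2-SAT formula can be listed with polynomial delay, by branching on the variables and entering only satisfiable branches. So we spend polynomial time for each $t$ and for each member of $X(W)$. ∎

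## 4 The Lower Bound for Partial Orders

We now prove Theorem 7. The ideas of grouping variables and guessing multiplicities are from [CFG+17].

We start from a CNF formula with $\nu$ variables. Each clause has two or three literals on distinct variables, and each variable occurs in at most three clauses. Under ETH, satisfiability of such formulas cannot be decided in $2^{o(\nu)}$ time. This follows from the sparsification lemma [IPZ01] and the usual replacement of a variable by a cycle of equivalent copies. We assume that $\nu$ is large.

### 4.1 Reduction from the formula

**The groups.** Let $g=\lfloor\frac12\log_3\nu\rfloor$. Greedily colour the variables with $7$ colours, so that variables sharing a clause get different colours. Cut the colour classes into *variable groups* of size at most $g$.

Next, greedily colour the clauses with $9g$ colours, so that clauses meeting a common variable group get different colours. Cut these classes into *clause groups* of size at most $g$. We use at most one incomplete group per colour, so there are $O(\nu/\log\nu)$ groups in total.

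For a variable group $I$ and a clause group $J$, there is at most one occurrence of a variable of $I$ in a clause of $J$. If there is one, we call $I$ and $J$ *linked*.

**The states.** A state of a variable group is a word in $\{0,1\}^g$, which assigns values to its variables. A state of a clause group is a word in $\{1,2,3\}^g$, which selects one literal from each of its clauses. Unused positions are ignored, and in a clause of length two the digit $3$ acts as $2$.

Let $I$ and $J$ be linked through the literal $\ell$ of a clause $c$. A state of $I$ is *safe for $J$* if it makes $\ell$ true. A state of $J$ is *safe for $I$* if it does not select $\ell$ from $c$. Both kinds of safe state exist.

The formula is satisfiable if and only if states can be chosen so that, in every linked pair, at least one of the two states is safe. Indeed, this condition says that every selected literal is true.

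**The instance.** For each word, guess the number of groups of the relevant kind that have this state. There are at most $2\sqrt\nu$ words, so there are $2^{o(\nu)}$ guesses. For each guess, build two complete bipartite graphs, each with equally many men and women.

- **The left block** has a man $a_I$ for each variable group $I$, and $2^g$ further men. Its women carry words of $\{0,1\}^g$. Each word is carried by one more woman than its guessed number.
- **The right block** has a woman $b_J$ for each clause group $J$, and $3^g$ further women. Its men carry words of $\{1,2,3\}^g$. Each word is carried by one more man than its guessed number.

Add a *link edge* $a_Ib_J$ for each linked pair. Add one more edge $xy$, where $x$ is any man of the right block and $y$ is any woman of the left block. All men are critical. The only strict preferences are the following.

- The man $a_I$ prefers a woman of the left block to his neighbour $b_J$ if her word is safe for $J$.
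- The woman $b_J$ prefers a man of the right block to her neighbour $a_I$ if his word is safe for $I$.
- The man $x$ prefers $y$ to all his other neighbours.

In each of these relations, no neighbour occurs both as the better and as the worse element. Hence they are partial orders.

### 4.2 Correctness of the reduction

*Proof of Theorem 7.* The feasible matchings are the perfect matchings. Since the blocks are balanced, there are two kinds. An *internal* matching has no edge between the blocks. A *crossing* matching has $xy$ and exactly one link edge. Since the blocks are complete, every link edge lies in a crossing matching.

All nodes abstain between two internal matchings. If $M$ is internal and $N$ is crossing with link edge $a_Ib_J$, then only $x$, $a_I$ and $b_J$ can vote, and

$$\Delta(N,M)=1-\mathbf 1[M(a_I)\text{ is safe for }J]-\mathbf 1[M(b_J)\text{ is safe for }I].$$

Every word is present, so some internal matching makes both indicators equal to one. Thus no crossing matching is popular. An internal matching is popular exactly when at least one indicator equals one for every linked pair.

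Consequently, a popular feasible matching yields a satisfying assignment. Conversely, if the formula is satisfiable, then for the correct guess a suitable choice of states extends to an internal matching, which is popular.

Each instance has $n=O(\nu/\log\nu)$ nodes. A $2^{o(n\log n)}$-time algorithm for existence would therefore decide the formula in $2^{o(\nu)}$ time. Existence reduces to the popular edge problem by trying every edge. ∎

## A Testing Popularity with Quotas

The following test adapts the cloning construction of [BK17] to a prescribed degree vector.

**Lemma 17.** *In an instance with quotas, one can decide in $O^*(2^{n+2\mu})$ time whether a given matching $M$ is a popular feasible matching.*

*Proof.* Let $d$ be the degree vector of $M$, and check that $d\in\mathcal D$. For each $d'\in\mathcal D$ with $d'\le q$ and sum at most $2\mu$, build the following graph with edge values.

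1. Node $v$ gets one *seat* for each $u\in M(v)$, with occupant $u$. It also gets $\max(0,d'(v)-d(v))$ seats with occupant $\bot$.
2. Node $v$ gets $\max(0,d(v)-d'(v))$ *exit nodes*. Each is joined to all seats of $v$ by edges of value $-\omega(v)$.
3. For $uv\in M$, join the two corresponding seats by an edge of value $0$.
4. For $e=uv\notin M$, add nodes $e_u$ and $e_v$, joined by an edge of value $0$. Join $e_v$ to each seat of $v$ by an edge of value $\omega(v)\,\mathrm{vote}_v(u,u')$, where $u'$ is the occupant. Treat $e_u$ symmetrically.

A perfect matching of this graph defines a matching $N$ of $G$. An edge of $M$ belongs to $N$ if its two seats are matched together. An edge $e=uv\notin M$ belongs to $N$ if $e_u$ and $e_v$ are matched to seats.

Then $N$ has degree vector $d'$. The seats define a correspondence at every node, and the value of the perfect matching is the resulting vote total. Conversely, every $N$ with degree vector $d'$ and every choice of correspondences arise in this way.

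The utility of $N$ is also linear in the perfect matching. So we can maximize the utility, and then the value, in polynomial time. Taking the best pair over all $d'$ gives the utility of the feasible matchings and the maximum of $\Delta(N,M)$ over feasible $N$. These two numbers decide the question. ∎

## B A Bound Independent of the Quotas

Two subsets $S,T$ of a linearly ordered set are *weakly separated* if, possibly after exchanging their names, $|S|\le|T|$ and no element of $S\setminus T$ lies between two elements of $T\setminus S$. Leclerc and Zelevinsky [LZ98] proved that a family of pairwise weakly separated subsets of an $\ell$-element set has at most $\binom{\ell+1}{2}+1$ members.

**Theorem 18.** *In an instance with quotas, let $v$ have a strict list of length $\ell$. The sets $M(v)$, over all popular feasible matchings $M$, are pairwise weakly separated. Hence there are at most $\binom{\ell+1}{2}+1$ of them.*

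*Proof.* Let $M$ and $N$ be popular feasible matchings, so that $\Delta(N,M)+\Delta(M,N)\le0$. A node contributes to this sum the difference between its largest and smallest vote totals over all correspondences. These differences are nonnegative, so they all vanish. In particular, all correspondences at $v$ give the same total.

Put $S=M(v)$ and $T=N(v)$, and assume $|S|\le|T|$. Let $t_1,t_2$ be distinct elements of $T\setminus S$, and let $s_1,s_2$ be distinct elements of the padded set $S\setminus T$. Exchanging two pairs in a correspondence gives

$$\mathrm{vote}_v(t_1,s_1)+\mathrm{vote}_v(t_2,s_2)=\mathrm{vote}_v(t_1,s_2)+\mathrm{vote}_v(t_2,s_1).$$

This excludes the preference patterns $t_1\succ s_1\succ t_2\succ s_2$ and $s_1\succ t_1\succ s_2\succ t_2$.

If $|S|<|T|$, take $s_2=\bot$. Then no element of $S\setminus T$ lies between two elements of $T\setminus S$. If $|S|=|T|$, the two differences form at most three alternating blocks in the list of $v$, so one of them forms at most one block. In both cases $S$ and $T$ are weakly separated. ∎
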